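# Fractional Activation Functions Force Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representer theorems show that a sufficiently wide neural network, trained with weight regularization, solves a variational problem over a Banach space. For the ReLU the converse fails: the variational problem can have infinitely many solutions, including functions that are not networks of any width. We show that, among power activation functions for univariate, single-hidden layer networks, this failure occurs only at integer orders. At every non-integer order, and for every set of $N$ data points, all solutions are networks built from one common set of $O(N)$ neurons. Outside a closed null set of sample locations, the solution is unique for all labels and has at most $N-N_0$ neurons, where $N_0$ is the dimension of the generalized bias. For orders above two, the same bound holds at every stationary point of regularized training, whatever the width.

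**Index Terms:** neural networks, activation functions, fractional splines, representer theorems, uniqueness

## I. Introduction

A network with more neurons than data points can fit the data in many ways, and a regularizer is meant to choose among them. Representer theorems identify the quantity in function space that a regularizer controls. They do not say whether it singles out one function, or whether that function uses few neurons. We study these questions for networks $\mathbb R\to\mathbb R$ of the form

$$f_\theta(x)=\sum_{k=1}^K v_k\,\rho(w_kx-b_k)+c(x). \tag{1}$$

The generalized bias $c$ lies in the space $\mathcal P$ of polynomials of degree less than $N_0$. The activation is a *power activation function* of order $\gamma>1$,

$$\rho(x)=\beta\,x_+^p+\alpha\,(-x)_+^p,\qquad p=\gamma-1, \tag{2}$$

where $x_+^p$ equals $x^p$ for $x>0$ and $0$ otherwise. The ReLU has order two. The training problem matched to (2) is

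$$\min_\theta\ \sum_{k=1}^K|v_k||w_k|^p\quad\text{s.t.}\quad f_\theta(x_n)=y_n,\quad n=1,\dots,N. \tag{3}$$

The main theorem of Parhi and Nowak [1, Theorem 9] concerns activations that are Green's functions of suitable operators $\mathrm L$. It says that, when $K\ge N-N_0$, the solutions of (3) minimize $\|\mathrm Lf\|_{\mathcal M}$ among all interpolants. This is an inclusion of one solution set in another. It allows variational solutions that are not networks, and it allows a wide trained network to use all of its neurons. Both occur for the ReLU [4], [5].

### A. Contributions

For every non-integer order and all $(\alpha,\beta)\ne(0,0)$, Theorem 8 strengthens the theorem of [1] in three ways.

1. **A converse for every dataset.** All variational solutions are built from one set of at most $2(\gamma+2)(N+1)$ neurons. From that width on, the inclusion is an equality.
2. **Uniqueness for all labels.** For almost every choice of $x_1,\dots,x_N$, the solution is unique for every $y$. All widths $K\ge N-N_0$ then have the same optimal function.
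3. **A bound at every stationary point.** For the same sample locations and $\gamma>2$, every stationary point of regularized training has at most $N-N_0$ distinct active neurons. For $\rho(x)=x_+^p$, the bound $4N-4$ holds with no exceptional locations.

All three statements fail at integer orders, for every choice of $N\ge2\gamma$ sample locations. We also show that $N-N_0$ cannot be lowered and that exceptional locations exist.

Our results allow input weights of either sign. At fractional orders this requires a correction to the variational problem given in [1, Example 11]; see Remark 3 and Example 15.

### B. Related work

Spline representer theorems go back to Fisher and Jerome [2] and were developed for general operators in [3]. Later versions cover abstract seminorms [7], multivariate networks [8], and fractional activations and splines [9], [10]. These results describe one solution, or the extreme points of the solution set. For the univariate ReLU, the whole solution set is described in [5], [6].

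The closest results control all solutions by changing the ReLU training problem. Boursier and Flammarion [11] obtain uniqueness, with at most $N-1$ kinks, by also penalizing the biases. With penalized biases, all multivariate solutions have finite support [12], [13]. Generic uniqueness has also been obtained from multiple outputs [14] and from nonconvex penalties [15]. We keep the objective of [1]. To our knowledge, none of the three statements above was known at any fractional order.

Several of our tools are borrowed. Dual certificates are standard [16]. Deducing uniqueness from general position follows the analysis of the lasso in [17]. There the whole design matrix is generic, whereas here only $N$ sample locations vary and the dictionary is a continuum. Lemma 11 combines Sturm's principle for parabolic equations (see [18]) with a parabolic extension of the kind used for fractional derivatives in [19].

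## II. Preliminaries

Unless stated otherwise, we assume

$$\gamma\notin\mathbb Z,\qquad(\alpha,\beta)\ne(0,0),\qquad N_0>p,\qquad N>N_0\ge2.$$

This includes the choice $N_0=\lceil\gamma\rceil$. A *design* is a vector $\mathbf x=(x_1<\dots<x_N)$ of sample locations. We write $\|\mu\|_{\mathcal M}$ for the total variation norm of a finite signed measure.

**Definition 1.** The *atom* with orientation $\epsilon$ and knot $t$ is
$$\phi_z(x)=\rho(\epsilon(x-t)),\qquad z=(\epsilon,t)\in S\times\mathbb R.$$
We take $S=\{+1\}$ if the input weights are constrained to be nonnegative. We do the same if $|\alpha|=|\beta|$, since then $\rho(-x)=\pm\rho(x)$. Otherwise $S=\{+1,-1\}$.

A neuron is *active* if $v_kw_k\neq0$. An active neuron is an atom with knot $b_k/w_k$, times a coefficient of modulus $|v_k||w_k|^p$. An inactive neuron is constant.

Let $\Pi$ denote interpolation by $\mathcal P$ at the points $1,\dots,N_0$, and put $\psi_z=\phi_z-\Pi\phi_z$. The interpolation remainder formula gives $\psi_z(x)=O(|t|^{p-N_0})$ as $|t|\to\infty$. Thus $z\mapsto\psi_z(x)$ is continuous and vanishes at infinity. Moreover, $\sup_z|\psi_z(x)|$ grows at most polynomially in $x$.

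**Definition 2.** The *native space* consists of the functions
$$f=Q+\int\psi_z\,d\mu(z),\qquad Q\in\mathcal P,\quad\|\mu\|_{\mathcal M}<\infty. \tag{4}$$
The seminorm $R(f)$ is the least value of $\|\mu\|_{\mathcal M}$ among such representations. It is attained, by weak$^*$ compactness. The variational problem is
$$\min_f\ R(f)\quad\text{s.t.}\quad f(x_n)=y_n,\quad n=1,\dots,N. \tag{5}$$

**Remark 3.** For $\omega\ne0$,
$$\hat\rho(\omega)=\Gamma(\gamma)\left[\beta(i\omega)^{-\gamma}+\alpha(-i\omega)^{-\gamma}\right],$$
which is nonzero because $\gamma\notin\mathbb Z$. Let $\mathrm L$ be the Fourier multiplier $1/\hat\rho$. It is a multiple of $\mathrm D^\gamma$ when $\alpha=0$.

If $S=\{+1\}$, then (4) gives $\hat f=\hat\rho\hat\mu$ away from the origin. This determines $\mu=\mathrm Lf$, so $R(f)=\|\mathrm Lf\|_{\mathcal M}$, and (5) is the problem of [1], [3] with null space $\mathcal P$. If $S=\{\pm1\}$, then
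$$R(f)=\min_{f=f_1+f_2}\ \|\mathrm Lf_1\|_{\mathcal M}+\|\mathrm L^*f_2\|_{\mathcal M}.$$

**Lemma 4.** Let $q\notin\mathbb Z$, let $t_1,\dots,t_r$ be distinct, and let $Q$ be a polynomial. If $Q(x)+\sum_jc_j|x-t_j|^q$ vanishes on an open interval containing no $t_j$, then $Q=0$ and all $c_j=0$.

*Proof.* Continue the identity analytically to the upper half-plane. There $|x-t_j|^q$ becomes a nonzero multiple of $(\zeta-t_j)^q$. Differentiate more than $q$ times and let $\zeta\to t_j$. All terms except the $j$th stay bounded, so $c_j=0$. Then $Q=0$. ∎

Let $V=\mathbb R^N/\{(Q(x_n))_n:Q\in\mathcal P\}$, which has dimension $N-N_0$. Let $\Phi(z)\in V$ be the class of $(\phi_z(x_n))_n$. The dual of $V$ is
$$\mathcal A(\mathbf x)=\Big\{a\in\mathbb R^N:\ \sum_na_nQ(x_n)=0\text{ for all }Q\in\mathcal P\Big\}.$$
For $a\in\mathcal A(\mathbf x)$, put $\eta_a(z)=\langle a,\Phi(z)\rangle=\sum_na_n\phi_z(x_n)$. The next result is standard (cf. [2], [3], [16]).

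**Proposition 5.** Problem (5) has a solution whose optimal measure has at most $N-N_0$ point masses. There is an $a\in\mathcal A(\mathbf x)$ with $|\eta_a|\le1$ such that every optimal measure is concentrated on $\{|\eta_a|=1\}$.

*Proof.* A measure is feasible exactly when $\int\Phi\,d\mu=\bar y$, the class of $y$ in $V$. If $\bar y=0$, take $\mu=0$ and $a=0$. Assume $\bar y\ne0$.

If $\eta_a\equiv0$, then Lemma 4, applied on $t<x_1$ or on $t>x_N$, gives $a=0$. So the range of $\Phi$ spans $V$. Since $\Phi$ is continuous and vanishes at infinity, the convex hull $C$ of $0$ and the vectors $\pm\Phi(z)$ is a compact neighborhood of $0$.

Choose $\tau>0$ with $\bar y/\tau\in\partial C$, and a supporting functional $a$ with $|\eta_a|\le1$ and $\langle a,\bar y\rangle=\tau$. Carathéodory's theorem, applied in the supporting hyperplane, gives a feasible measure of norm at most $\tau$ with at most $N-N_0$ point masses. Every feasible $\mu$ satisfies $\tau=\int\eta_a\,d\mu\le\|\mu\|_{\mathcal M}$. Equality forces $\mu$ to be concentrated on $\{|\eta_a|=1\}$. ∎

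We call a set or function *definable* if it has a first-order description, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. The activation (2) is definable. This structure is o-minimal [20], which has the following consequences.

**Proposition 6** ([21, Chapters 4, 6 and 7]).

1. The closure of a definable set with empty interior has Lebesgue measure zero.
2. A definable family of nonempty sets has a definable selection.
3. Given finitely many definable real functions on a nonempty open set, there is an open ball on which each is $C^1$ and is everywhere positive, everywhere negative, or identically zero.

## III. Neural Network Training at Fractional Orders

Alongside (3) we consider the regularized problem

$$\min_\theta\ \mathcal E\big(f_\theta(x_1),\dots,f_\theta(x_N)\big)+\lambda\sum_{k=1}^K|v_k||w_k|^p,\qquad\lambda>0. \tag{6}$$

When the loss $\mathcal E$ is differentiable and $\gamma>2$, we call $\theta$ *stationary* if the derivatives with respect to $c$ and to the parameters of the active neurons vanish. Every local minimizer is stationary.

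**Definition 7.** A point $z=(\epsilon,t)$ is *tight* for $a\in\mathcal A(\mathbf x)$ if $|\eta_a(z)|=1$ and one of the following holds:

- $\partial_t\eta_a(z)=0$;
- $p<1$ and $t=x_n$ for some $n$ with $a_n\ne0$.

A design is *degenerate* if, for some $a$, there are distinct tight points whose vectors $\Phi(z)$ are linearly dependent.

Degeneracy depends on neither the labels nor the loss. Our main result is the following.

**Theorem 8.** Let $\gamma>1$ be a non-integer, and put $K_*=2(\gamma+2)(N+1)$.

**(a)** For every dataset there is a set of at most $K_*$ atoms such that each solution of (5) is a linear combination of these atoms plus an element of $\mathcal P$. The minimizers of (3) realize solutions of (5) when $K\ge N-N_0$. They realize all solutions of (5) when $K\ge K_*$.

**(b)** The degenerate designs lie in a closed set of measure zero. For a nondegenerate design and every $y\in\mathbb R^N$, problem (5) has exactly one solution. It has at most $N-N_0$ atoms, and every minimizer of (3) with $K\ge N-N_0$ realizes it.

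**(c)** Let $\gamma>2$, and let $K$, $\lambda$ and the differentiable loss be arbitrary. For a nondegenerate design, the active neurons at any stationary point of (6) use at most $N-N_0$ distinct atoms. If $\alpha\beta=0$, they use at most $4N-4$ distinct atoms for every design.

The same statements hold with the path-norm in (3) and (6) replaced by the weight decay penalty $\frac12\sum_k(v_k^2+|w_k|^{2p})$.

*Proof.* We use Proposition 10, Lemma 11 and Proposition 12, which are proved below.

(a) Take $a$ from Proposition 5. By Proposition 10, the set $\{|\eta_a|=1\}$ has at most $K_*$ points, and it carries every optimal measure.

The path-norm of any network is at least $R(f_\theta)$. Conversely, a measure with at most $K$ point masses gives a width-$K$ network of path-norm $\|\mu\|_{\mathcal M}$. Hence (3) and (5) have the same value when $K\ge N-N_0$, and every solution is realized at that value when $K\ge K_*$. The weight decay penalty is at least the path-norm, with equality after rescaling each neuron, so the same argument applies to it.

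(b) The first claim is Proposition 12. Since $|\eta_a|\le1$, every point of $\{|\eta_a|=1\}$ is an extremum of $\eta_a$ and is therefore tight. For a nondegenerate design the corresponding vectors $\Phi(z)$ are independent. So there are at most $N-N_0$ of them, and $\int\Phi\,d\mu=\bar y$ determines the optimal measure. The interpolation constraints then determine the polynomial part.

(c) Put $a=-\nabla\mathcal E/\lambda$. Stationarity in $c$ gives $a\in\mathcal A(\mathbf x)$. Near an active neuron, use the coordinates $v$, $u=|w|^p$ and $t=b/w$. After absorbing a sign into $v$ if necessary, the neuron equals $vu\,\phi_z$.

Stationarity in $t$ gives $\partial_t\eta_a(z)=0$. For the path-norm, stationarity in $v$ gives $\eta_a(z)=\operatorname{sgn}v$. For weight decay we get $u\eta_a(z)=v$ and $v\eta_a(z)=u$, so again $|\eta_a(z)|=1$. Thus every active neuron is tight, which proves the first bound.

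Now let $\alpha\beta=0$. Up to a reflection of $t$, the function $\partial_t\eta_a(\epsilon,\cdot)$ is a sum of at most $N$ truncated powers of exponent $p-1>0$. By Lemma 11 it has at most $2N-2$ zeros beyond its first knot. Up to and including that knot, $\eta_a=0$. There are at most two orientations, so there are at most $4N-4$ tight points. ∎

**Remark 9.** A minimizer of $\mathcal E(f(x_1),\dots,f(x_N))+\lambda R(f)$ solves (5) for its own fitted values. The bounds in (a) and (b) therefore hold for each such minimizer, with any loss. If $\mathcal E$ is strictly convex, all minimizers have the same fitted values. For a nondegenerate design there is then at most one minimizer, for every $\lambda>0$.

### A. Counting contact points

**Proposition 10.** If $|\eta_a|\le1$ everywhere, then $|\eta_a|=1$ at no more than $(\gamma+2)(N+1)$ points of each orientation.

*Proof.* Fix $\epsilon$ and write
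$$\eta_a(\epsilon,t)=\sum_na_n\left[A(x_n-t)_+^p+B(t-x_n)_+^p\right],$$
where $\{A,B\}=\{\alpha,\beta\}$. Let $I$ be a component of $\mathbb R\setminus\{x_1,\dots,x_N\}$. We claim that $u=1-\eta_a\ge0$ has at most $1+p/2$ zeros in $I$. Applying the claim to $\pm a$ on all $N+1$ components, and adding the $N$ samples, gives at most $(p+2)(N+1)+N$ points, which suffices.

On the closed upper half-plane, with arguments in $[0,\pi]$, define
$$F(\zeta)=1-B\sum_{x_n\text{ left of }I}a_n(\zeta-x_n)^p-Ae^{-i\pi p}\sum_{x_n\text{ right of }I}a_n(\zeta-x_n)^p.$$
This function is continuous, analytic in the interior and across $I$, and equal to $u$ on $I$. Comparing terms shows that, on the real axis, $F-u$ is a real multiple of

- $\kappa_1=Be^{i\pi p}-A$ to the left of $I$;
- $\kappa_2=Ae^{-i\pi p}-B$ to the right of $I$.

If $\kappa_j$ is not real, then $(0,\infty)+\mathbb R\kappa_j$ is an open half-plane that contains $1$ and misses $(-\infty,0]$. Choose $\vartheta\in(0,\pi/2)$ so small that $e^{i\vartheta}$ lies in each such half-plane. For $\delta>0$, put $F_\delta=F+\delta e^{i\vartheta}$.

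On the real axis, $F_\delta$ avoids $(-\infty,0]$. Indeed, where $F$ is real, $F_\delta$ has positive imaginary part. Elsewhere, $u\ge0$ places $F_\delta$ in one of the half-planes above. So the argument of $F_\delta$ changes by less than $2\pi$ along any real segment.

Near infinity, $F_\delta$ is a nonzero constant plus a convergent series in $\zeta^p,\zeta^{p-1},\dots$. None of these exponents is zero, so $F_\delta\sim C\zeta^d$ for some $C\neq0$ and $0\le d\le p$. Along a large semicircle, the argument therefore increases by at most $\pi p+o(1)$. By the argument principle, $F_\delta$ has at most $1+p/2$ zeros in the upper half-plane.

By Lemma 4, $u$ is not identically zero on $I$. Since $u\ge0$, at each zero $t_0\in I$ we have $u(t)\sim C'(t-t_0)^{2l}$ with $C'>0$ and $l\ge1$. For small $\delta$, Rouché's theorem gives a zero of $F_\delta$ at
$$t_0+(\delta/C')^{1/(2l)}e^{i(\pi+\vartheta)/(2l)}(1+o(1)),$$
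which lies in the upper half-plane. Distinct zeros of $u$ give distinct zeros of $F_\delta$, and the claim follows. ∎

### B. Zeros of fractional splines

**Lemma 11.** Let $g(x)=\sum_{j=1}^rc_j(x-s_j)_+^q$, with $s_1<\dots<s_r$ and all $c_j\ne0$.

1. If $-1<q<0$, then $g$ has at most $r-1$ zeros in $(s_1,\infty)\setminus\{s_2,\dots,s_r\}$.
2. If $q>0$ is not an integer, then $g$ has at most $2r-2$ zeros in $(s_1,\infty)$.

*Proof.* (1) Suppose there are $r$ such zeros. By analyticity and Lemma 4, each is either a sign change or a strict local extremum. A small change in $c_1$ preserves the sign changes. For one direction of change, it also splits at least half of the other zeros in two. So $g$ has at least $r$ zeros for a whole interval of values of $c_1$, and it suffices to prove the bound for almost every $c_1$.

Put $s_{r+1}=\infty$ and
$$G_j(x,\xi)=(x-s_j)^qe^{-\xi/(x-s_j)},\qquad U_j=\sum_{i\le j}c_iG_i.$$
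Let $U=U_j$ on the strip $s_j<x<s_{j+1}$, $\xi\in\mathbb R$. Then $U(x,0)=g(x)$, and differentiation gives
$$U_x=\xi U_{\xi\xi}-qU_\xi. \tag{7}$$

Apply Sard's theorem to $(U_j-c_1G_1)/G_1$, both on its strip and on the line $x=s_{j+1}$. For almost every $c_1$, zero is a regular value of $U$ on each strip. Also, for $j<r$, the function $U_j(s_{j+1},\cdot)$ has only simple zeros, none at $\xi=0$.

Let $Z(x)$ count the zeros of $U(x,\cdot)$ in $(0,\infty)$. The term $c_1G_1$ dominates $U_j$ as $\xi\to\infty$, locally uniformly in $x>s_j$. Hence $Z$ is finite and no zeros arrive from infinity. Inside a strip, a zero of $U$ with $\xi\ge0$ is of one of three types.

- If $\xi>0$ and $U_\xi\ne0$, the zero persists as $x$ varies.
- If $\xi>0$ and $U_\xi=0$, then regularity and (7) give $U_x=\xi U_{\xi\xi}\ne0$. Locally the zero set is a graph $x=X(\xi)$, with $X'=0$ and $X''=-1/\xi<0$ at this point. Two zeros merge and disappear as $x$ increases.
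- If $\xi=0$, then $U_x=-qU_\xi\ne0$. Locally the zero set is a graph with slope $d\xi/dx=q<0$ at this point. One zero leaves $(0,\infty)$ as $x$ increases.

Thus $Z$ is nonincreasing within each strip, and it drops at every zero of $g$.

It remains to cross a knot. Let $m$ be the number of positive zeros of $U_j(s_{j+1},\cdot)$. Then $Z=m$ just to the left of $s_{j+1}$. At $x=s_{j+1}+\tau$, the operator $1+\tau\partial_\xi$ annihilates $G_{j+1}$, so
$$U+\tau U_\xi=U_j+\tau\,\partial_\xi U_j.$$
For small $\tau>0$, the right side has exactly $m$ positive zeros. Rolle's theorem, applied to $e^{\xi/\tau}U$, gives $Z(x)\le m+1$.

So $Z$ starts at $0$, rises by at most $r-1$ in total, and is never negative. It can drop at most $r-1$ times.

(2) If $q>1$, then $g(s_1)=0$ and Rolle's theorem show that $g'$ has at least as many zeros in $(s_1,\infty)$ as $g$. We may therefore assume $0<q<1$. Between any two zeros of $g$, including $s_1$, there is an interior extremum. It is either one of $s_2,\dots,s_r$ or a zero of $g'$ away from the knots. By (1), there are at most $2r-2$ such points. ∎

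### C. General position

The idea of the next proof is that a linear dependence involves fewer knots than there are samples. If dependences existed on an open set of designs, some samples could move while all knots stayed fixed. A fractional spline would then vanish on an interval.

**Proposition 12.** The closure of the set of degenerate designs has measure zero.

*Proof.* Given a degenerate design, pass to a minimal dependent family of tight points $z_j=(\epsilon_j,t_j)$, $j=1,\dots,\ell$. Tight points have $\Phi(z)\ne0$, so
$$2\le\ell\le N-N_0+1\le N-1. \tag{8}$$
There is a function
$$h=\sum_{j=1}^{\ell}\nu_j\phi_{z_j}+Q,\qquad Q\in\mathcal P,$$
that vanishes at all samples. By minimality, all $\nu_j$ are nonzero and $(\nu,Q)$ is unique up to scale. Normalize $\nu_1=1$, and call $(a,z,\nu,Q)$ a *witness*.

By (8), being a witness is a definable condition, and so is degeneracy. By Proposition 6(1), it suffices to show that the degenerate designs have empty interior. We use induction on $N$. For $N=N_0$ there are none, since $\mathcal A(\mathbf x)=\{0\}$.

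Suppose the interior is nonempty for some $N>N_0$. By Proposition 6, there is an open ball $\Omega$ of designs with a witness that is a $C^1$ function of $\mathbf x$, with $\ell$ and the $\epsilon_j$ constant. We may also assume that each equation $a_n=0$ or $t_j=x_n$ holds everywhere or nowhere on $\Omega$.

If some $a_n\equiv0$, deleting $x_n$ produces an open set of degenerate designs with $N-1$ samples, contrary to the induction hypothesis. So all $a_n$ are nonzero.

When $p<1$ and $t_j\equiv x_n$, call this knot and this sample *pinned*. When $p>1$, nothing is called pinned. In both cases, $h$ is differentiable at unpinned samples, and $\partial_t\eta_a(z_j)=0$ at unpinned knots.

*Step 1: $h'(x_n)=0$ at every unpinned sample.* Fix $\mathbf x^\circ\in\Omega$, and let $\nu^\circ,Q^\circ$ be the coefficients there. The quantity
$$\sum_la_l(\mathbf x)\Big[\sum_j\nu_j^\circ\,\rho\big(\epsilon_j(x_l-t_j(\mathbf x))\big)+Q^\circ(x_l)\Big]=\sum_j\nu_j^\circ\,\eta_{a(\mathbf x)}(z_j(\mathbf x))$$
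is constant on $\Omega$, because each value of $\eta$ on the right is continuous and equal to $\pm1$.

We may differentiate the left side. For $p>1$ the activation is $C^1$. For $p<1$, each argument of $\rho$ is either identically zero or never zero. Differentiating in an unpinned $x_n$ at $\mathbf x^\circ$ gives
$$0=\sum_l\frac{\partial a_l}{\partial x_n}h(x_l)+a_nh'(x_n)+\sum_{j\text{ unpinned}}\nu_j\frac{\partial t_j}{\partial x_n}\,\partial_t\eta_a(z_j).$$
Pinned knots are absent from the last sum because they do not depend on $x_n$. Both sums vanish and $a_n\ne0$, so $h'(x_n)=0$.

*Step 2: for some design in $\Omega$, $h$ vanishes on an interval.* Let $J$ be the number of pinned samples, and hold these samples fixed. This fixes at least $J$ of the $t_j$. The remaining knots, at most $\ell-J$ in number, are $C^1$ functions of $N-J>\ell-J$ free coordinates.

Apply the constant rank theorem near a point of maximal rank. It gives a nonconstant $C^1$ curve $\mathbf x(s)$ along which all knots and all pinned samples are fixed. Let $h_s$ be the witness function along this curve.

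Differentiating $h_s(x_n(s))=0$ and using Step 1 gives $(\partial_sh_s)(x_n(s))=0$ for every $n$. So $\partial_sh_s$ is another dependence among the same atoms, and its first coefficient is zero. By minimality, $\partial_sh_s=0$. Hence $h_s=h$ does not depend on $s$, and $h$ vanishes on the interval traced by a moving sample.

*Step 3: reduction to a one-sided spline.* Fix a design on this curve, and an open interval $I$ that contains no knot and on which $h=0$. Grouping atoms by knot, write
$$h=Q+\sum_t\left[A_t(x-t)_+^p+B_t(t-x)_+^p\right].$$
Each bracket is nonzero, since two orientations occur only when $|\alpha|\ne|\beta|$, and the two atoms at a knot are then independent.

By Lemma 4, $Q=0$, $A_t=0$ for knots left of $I$, and $B_t=0$ for knots right of $I$. The contributions from the two sides of $I$ thus have disjoint supports, so each vanishes at all samples. By minimality, only one side occurs. After a reflection if necessary,
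$$h=\sum_{i=1}^rA_i(x-s_i)_+^p,\qquad s_1<\dots<s_r,\quad A_i\neq0,$$
and each $(x-s_i)_+^p$ is a combination of the witness atoms.

Let $M$ be the number of samples greater than $s_1$. By minimality, the $M\times r$ matrix $[(x_n-s_i)_+^p]$ has a one-dimensional kernel. Therefore
$$r\le M+1. \tag{9}$$

*Step 4: the contradiction.* Suppose $r=1$. Then the witness consists of both orientations at one knot, with coefficients $\nu_+$ and $\nu_-$. The identity $\sum_j\nu_j\eta_a(z_j)=\sum_na_nh(x_n)=0$ gives $|\nu_+|=|\nu_-|$. Since $h$ vanishes to the left of $s_1$, we also have $\alpha\nu_++\beta\nu_-=0$. Thus $|\alpha|=|\beta|$, which Definition 1 excludes when there are two orientations.

Suppose $r\ge2$, so that $M\ge1$. On $(s_1,\infty)$, put $H=h/(x-s_1)^p$. Then
$$H'(x)=\frac{p\,g(x)}{(x-s_1)^{p+1}},\qquad g(x)=\sum_{i=2}^rA_i(s_i-s_1)(x-s_i)_+^{p-1}.$$
This holds everywhere if $p>1$, and away from the knots if $p<1$.

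Since $H=A_1$ on $(s_1,s_2]$, all $M$ samples lie beyond $s_2$. Take these samples together with one interior extremum of $H$ between each consecutive pair. By Step 1, each of these $2M-1$ points is a zero of $g$ or, only when $p<1$, one of $s_3,\dots,s_r$.

Apply Lemma 11 to $g$, which has $r-1$ terms. In either case there are at most $2r-4$ such points. With (9), we obtain $2M-1\le2r-4\le2M-2$, a contradiction. ∎

## IV. Sharpness

We now test the hypotheses and conclusions of Theorem 8 on examples that can be solved exactly.

**Example 13 (integer orders).** Let $\gamma=N_0\ge2$ be an integer and $\rho(x)=x_+^p$. Every non-polynomial activation (2) of this order is a multiple of this one modulo $\mathcal P$. Take any design with $N\ge2\gamma$, and consider the B-splines
$$B_i(t)=(x_{i+\gamma}-x_i)\,[x_i,\dots,x_{i+\gamma}](\cdot-t)_+^p,\qquad i=1,\dots,N-\gamma,$$
where the brackets denote a divided difference. Their sum lies in $[0,1]$. On $I=[x_\gamma,x_{N-\gamma+1}]$, they sum to $1$ and are linearly independent [22].

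This sum is $\eta_a(+1,\cdot)$ for some $a\in\mathcal A(\mathbf x)$, and $|\eta_a(-1,\cdot)|=|\eta_a(+1,\cdot)|$. Hence every nonnegative measure on $\{+1\}\times I$ is optimal for its own labels.

By the independence of the $B_i$, positive continuous densities on $I$ produce an open set of labels. Each such label vector has infinitely many solutions with a density, and none of these is a finite network. So (a) and (b) fail.

Now let $f$ come from a positive measure with any number $K$ of point masses in $I$, and put $y_n=f(x_n)+\lambda a_n/2$. Then $f$ satisfies the optimality condition for the convex objective $\sum_n(y_n-f(x_n))^2+\lambda R(f)$. It is realized by a global minimizer of (6) with $K$ distinct atoms, so (c) fails as well.

**Example 14 (the bound $N-N_0$ is attained).** Let $\rho(x)=x_+^p$ with $p\notin\mathbb Z$, and put $k=\lfloor p\rfloor$ and $m=N-N_0$. Place the samples in three groups:

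- $k+1$ samples in $[0,\delta]$;
- $m$ samples at $M,M^2,\dots,M^m$;
- $N_0-k-1$ samples at $T,2T,\dots$.

As the $i$th coordinate on $V$, use the error at $M^i$ of polynomial interpolation at the first and third groups, divided by $M^{ip}$.

Let $\tilde\phi_z$ be $\phi_z$ minus its Taylor polynomial of degree $k$ at $0$. Hölder continuity of $\rho^{(k)}$ gives $|\tilde\phi_z^{(j)}(x)|\le C|x|^{p-j}$ for $j\le k$, uniformly in $z$. The Newton coefficients of its interpolant are therefore $O(\delta^{p-j})$ for $j\le k$ and $O(T^{p-j})$ for $j>k$. As $\delta\to0$ and $T\to\infty$, the $i$th coordinate of $\Phi(\epsilon,t)$ converges uniformly to $\Psi(\epsilon,t/M^i)$, where
$$\Psi(z)=\tilde\phi_z(1)=\frac1{k!}\int_0^1(1-x)^k\phi_z^{(k+1)}(x)\,dx.$$
The function $\Psi$ is continuous and vanishes at infinity. It satisfies $\Psi(+1,\cdot)\ge0$, $\Psi(+1,0)=1$ and $\Psi(-1,0)=0$.

Choose a sequence of such designs with $M\to\infty$ and with this uniform error tending to zero. Perturb them slightly so that they are nondegenerate. The subsequential limits of the vectors $\Phi(z)$ are exactly
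$$d=\Psi(\epsilon,\tau)e_i+\Psi(\epsilon,0)\sum_{l>i}e_l,\qquad1\le i\le m,\quad\tau\in[-\infty,\infty].$$
These vectors form finitely many segments parallel to the coordinate axes.

Choose $c_m,\dots,c_1$ in turn so that $|c\cdot d|\le1$. At stage $i$, the previous constraints give $|\sum_{l>i}c_l|\le1$. Since $\Psi(+1,\cdot)\ge0$, the allowed values of $c_i$ form a compact interval with a nonzero endpoint, and we take that endpoint. Call $d$ a *contact vector* if $|c\cdot d|=1$. There are finitely many contact vectors, because all $c_i\ne0$. They span $\mathbb R^m$, because stage $i$ supplies one whose first nonzero coordinate is the $i$th.

Take a basis of contact vectors, with signs chosen so that $c\cdot d=1$. Choose $\bar y$ in the interior of its positive cone and outside the span of any $m-1$ contact vectors. Approximating this basis shows that the optimal cost is at most $c\cdot\bar y+o(1)$ along the sequence.

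If infinitely many of the solutions had fewer than $m$ atoms, a subsequence would give $\bar y=\sum_{j<m}\nu_jd_j$ with $\sum|\nu_j|\le c\cdot\bar y$. Every $d_j$ with $\nu_j\ne0$ would then be a contact vector, contrary to the choice of $\bar y$. So the unique solution eventually has exactly $N-N_0$ atoms.

**Example 15 (orientations and exceptional designs).** Let $\rho(x)=x_+^p$, $S=\{\pm1\}$ and $N=N_0+1$, and suppose $\bar y\ne0$. Then $\mathcal A(\mathbf x)$ is spanned by one vector $a$, and each maximizer of $|\eta_a|$ gives a solution with one neuron. Reflecting the design exchanges the two orientations.

A symmetric design therefore has at least two solutions. So the exceptional set in (b) cannot be removed.

For a nondegenerate design, reflected if necessary, the unique solution is $v(t-x)_+^p+c(x)$ with $v\ne0$. On the other hand, Theorem 8(a) with $S=\{+1\}$ shows that every interpolant minimizing $\|\mathrm D^\gamma f\|_{\mathcal M}$ is a polynomial near $-\infty$. The trained network is not one of them. Thus the identification with $\mathrm D^\gamma$ in [1, Example 11] requires nonnegative input weights at fractional orders.

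**Example 16 (the skip connection).** The hypothesis $N_0\ge2$ cannot be dropped from (b). Take $\rho(x)=|x|^p$ with $p<1$, $N_0=1$, and the data $(0,0)$ and $(1,1)$. Since $\big||1-t|^p-|t|^p\big|\le1$, every interpolant has cost at least $1$. Both $|x|^p$ and $1-|x-1|^p$ attain this cost. An affine change of variables gives two solutions for every two-point design.

## V. Conclusion & Future Work

For power activation functions, the representer theorem of [1] has a converse for all datasets exactly when the order is not an integer. At such orders, weight regularization forces every solution to be a network with $O(N)$ neurons. For almost every design it selects a single function for all labels, and above order two it limits every stationary point to $N-N_0$ distinct active neurons.

We do not claim that the constant in $K_*$ is optimal. We also do not know whether uniqueness holds at every design when $\alpha=0$, the input weights are nonnegative, and $N_0=\lfloor\gamma\rfloor$. Our proofs use the one-dimensional input throughout, and the multivariate case remains open.
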